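# Locally Differentially Private Distributed Online Learning over Directed Graphs with Optimal Accuracy and Infinitely Many Protected Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners that train a common model on streaming data exchange messages indefinitely, so their privacy guarantees must hold over an infinite horizon. Chen and Wang showed that, over directed graphs, exact convergence is compatible with a finite local differential privacy budget for one changed record. Their mean-square rate is $O(t^{-\beta})$ with $\beta<1/2$. We strengthen both the accuracy and the privacy in this result, and we determine how far the two can be strengthened together. We protect every change of at most $k(t)$ of the first $t$ records, for all $t$ at once, where $k$ is concave and may be unbounded. For strongly convex objectives and concave unbounded $\phi(t)\le\sqrt t$, a mean-square error of $O(\phi(t)^{-2})$ is attainable with finite budgets if and only if $\int_1^\infty k'(t)\phi'(t)\,dt<\infty$. In particular, if $\sum_t k(t)t^{-3/2}<\infty$, then under any positive budgets every learner attains the optimal rate $1/t$ of centralized nonprivate learning, with the sharp constant, and the rate $1/\sqrt t$ for general convex objectives. If the series diverges, no algorithm with finite budgets attains either rate.

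## I. Introduction

In distributed online learning, several learners fit one model while each collects its own stream of data. The raw data stay local, but the exchanged messages depend on them. Differential privacy (DP) [15] limits what these messages reveal, and its local version (LDP) does so without asking a learner to trust anyone else.

Since learning never stops, the privacy budget has to cover infinitely many messages. Chen and Wang achieved this together with exact convergence, first over undirected graphs [2] and then, by gradient tracking, over directed graphs [1]. The latter paper is our starting point. It proves a mean-square error of $O(t^{-\beta})$ with $\beta<1/2$ for strongly convex objectives, and an objective gap of $O(t^{-(1-v)})$ with $v>1/2$ for convex ones. Subsequent work has addressed convergence speed [3], offline nonconvex problems [4], and quantized messages under approximate privacy [5]. For a fixed sample size, optimal private rates are known with a trusted curator [6] and with an untrusted server [7], [8]. Centralized streaming algorithms are given in [9], and Smith [10] showed that private estimators can be asymptotically efficient.

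All of these results protect one record. In an unending stream, however, the same person or sensitive event may keep affecting records, at times that the learner cannot identify. Group privacy multiplies the budget by the number of affected records, and so gives nothing when that number is infinite. The literature on continual observation [11] offers protection for windows of fixed length [12], for a bounded number of participations [21], and for users whose records are labeled as theirs [13]. These models do not determine how large an unknown, infinite set of records can be protected at a given learning rate.

In this work we answer that question in the setting of [1]. Two streams are adjacent if, for every $t$, they differ in at most $k(t)$ of their first $t$ records. The adjacency of [1] is the case $k(t)=1$ for $t\ge1$. Our contributions are the following.

- **Optimal accuracy under stronger privacy.** Suppose $\sum_t k(t)t^{-3/2}<\infty$. For any prescribed budgets, each of the $m$ learners attains the mean-square error $(1+o(1))\kappa^2/(m\mu^2t)$, where $\kappa^2$ bounds the gradient variance and $\mu$ is the strong convexity constant. In the worst case, even a nonprivate centralized method cannot improve this constant. With more smoothness, each learner has the same limiting distribution as the empirical risk minimizer on the pooled data.
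- **General convex objectives.** Under the same condition on $k$, the objective gap is $O(t^{-1/2})$ at every time, with no logarithmic factor. Only the global objective needs to be convex.
- **An exact privacy–accuracy criterion.** For strongly convex objectives, the error $O(\phi(t)^{-2})$ is attainable if and only if $\int_1^\infty k'\phi'<\infty$. The impossibility holds for all algorithms, and on almost every instance of a quadratic family.

For a single protected record, the order $1/t$ can be obtained by standard batching, and we do not claim it as new on its own. To our knowledge, the criterion, the lower bound behind it, and optimal learning up to the exact threshold on $k$ are new.

Sec. II states the problem, and Sec. III gives the algorithm. Sec. IV analyzes accuracy. Sec. V proves privacy and the converse, and combines the results in Theorem 6. Sec. VI gives examples, and Sec. VII concludes.

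## II. Preliminaries and Problem Statement

### A. Notations

We write $[m]=\{1,\dots,m\}$. In $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $\mathbf e_p$ is the $p$th basis vector, and $[x]_p$ is the $p$th coordinate of $x$. The distribution $\mathrm{Lap}(\nu)$ has density $e^{-|x|/\nu}/(2\nu)$, variance $2\nu^2$, and fourth moment $24\nu^4$. For finite signed measures, $\|\cdot\|_{\rm TV}$ is the total variation norm, which for a positive measure is its mass. The symbol $\vee$ denotes the supremum of measures, obtained by taking the pointwise maximum of their densities.

### B. Network model

There are $m\ge2$ learners on a directed graph $\mathcal G$. In each iteration $t=1,2,\dots$, a learner may send one vector in $\mathbb R^n$ to its out-neighbors.

**Assumption 1.** The graph $\mathcal G$ is strongly connected. Each learner knows $m$ and its own index.

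Both requirements are present in [1], where the second is used by the eigenvector estimator.

**Lemma 1.** *If every learner holds one vector, then all learners can obtain all $m$ vectors in $m(m-1)$ iterations.*

*Proof.* Use $m$ consecutive slots of $m-1$ iterations. In slot $i$, every learner that knows the $i$th vector forwards it. Directed distances are at most $m-1$. ∎

### C. Local differential privacy

A *profile* is a concave nondecreasing function $k$ on $[0,\infty)$ with $k(0)=0$ and $k(1)=1$.

**Definition 1** (Adjacency). Two streams $\mathcal D_i=(\xi_{i,t})_{t\ge1}$ and $\mathcal D_i'=(\xi'_{i,t})_{t\ge1}$ are *$k$-adjacent* if
$$|\{s\le t:\xi_{i,s}\ne\xi'_{i,s}\}|\le k(t)\quad\text{for all }t\ge1 .$$

An *environment* of learner $i$ is any randomized rule, without access to $\mathcal D_i$, that produces the learner's incoming messages from its earlier outgoing messages. Its *view* $V$ consists of its own randomness and the whole infinite sequence of messages. The rest of the network is one such environment.

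**Definition 2** (Local differential privacy). Learner $i$ is *$(k,\epsilon_i)$-LDP* if, for every environment, all $k$-adjacent streams, and every event $\mathcal O$,
$$\mathbb P[V(\mathcal D_i)\in\mathcal O]\le e^{\epsilon_i}\,\mathbb P[V(\mathcal D_i')\in\mathcal O].$$

**Remark 1.** Every profile satisfies $k(t)\ge1$ for $t\geq1$, so Definition 2 always implies the $\epsilon_i$-LDP of [1]. The algorithm knows $k$, but it does not know which records differ.

### D. LDP formulation of distributed online learning

At iteration $t$, learner $i$ receives a record $\xi_{i,t}\sim\mathcal P_i$. All records are independent. Each learner maintains a parameter $\theta_{i,t}$, with the aim of solving
$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal P_i}[l(\theta,\xi)].\tag{1}$$
The constants $L,D,\kappa,c_l>0$ and $\mu\in[0,L]$ below are given.

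**Assumption 2.** (i) $F$ has a minimizer $\theta^*$. (ii) $\|\nabla F(0)\|\le D$. (iii) $F$ is $\mu$-strongly convex (convex if $\mu=0$), and $\nabla F$ is $L$-Lipschitz.

**Assumption 3.** For all $i$, $\theta$, $\xi$ and $\xi'$:

(i) $\mathbb E[\nabla l(\theta,\xi_{i,t})]=\nabla f_i(\theta)$;

(ii) $\mathbb E\|\nabla l(\theta,\xi_{i,t})-\nabla f_i(\theta)\|^2\le\kappa^2$;

(iii) $\|\nabla l(\theta,\xi)-\nabla l(\theta,\xi')\|_1\le2c_l$.

These conditions follow from those in [1], whose bound $\|\nabla l\|_1\le c_l$ gives Assumption 3(iii). We bound only differences of gradients, as in [4], because a strongly convex function on $\mathbb R^n$ cannot have a bounded gradient.

An *accuracy profile* is an unbounded profile $\phi$ with $\phi(t)\le\sqrt t$ for $t\ge1$. Our goal is an error of order $1/\phi(t)$ at all times. The deciding quantity is
$$\mathcal I(k,\phi)=\int_1^\infty k'(t)\phi'(t)\,dt.\tag{2}$$
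For $\phi(t)=\sqrt t$, Tonelli's theorem gives $\mathcal I=\frac14\int_1^\infty(k(t)-1)t^{-3/2}dt$. In this case $\mathcal I$ is finite exactly when
$$\sum_{t\ge1}k(t)\,t^{-3/2}<\infty.\tag{3}$$

## III. Online Learning with LDP for Infinitely Many Records

### A. The existing guarantees deteriorate as the protected set grows

The algorithm of [1] uses stepsizes of order $t^{-v}$ and noise of order $t^{-\varsigma}$, with $1/2<\varsigma<v<1$. Its analysis charges $O(t^{-1-(v-\varsigma)})$ for iteration $t$. A record that arrives at time $s$ is reused forever, so it is charged $O(s^{-(v-\varsigma)})$ in total.

For $k(t)=t^\gamma$, these charges are summable over the changed records when $\gamma<v-\varsigma$. The rate exponent in [1] satisfies $\beta<\min\{1/2,\,2-2v\}$. These bounds therefore give $\beta<\min\{1/2,\,1-2\gamma\}$, which vanishes as $\gamma$ approaches $1/2$.

We obtain the exponent $1$ for every $\gamma<1/2$. To do so, we use each record at most once, and we spend most of the budget on a few precise gradient evaluations each time the target error is halved.

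### B. LDP design for distributed online learning

Throughout this section and the next, assume $\mathcal I(k,\phi)<\infty$. Let $s_j=\phi^{-1}(2^j)$ for $j\ge0$. Set $k_1=k(s_1)$, and $k_j=k(s_j)-k(s_{j-1})$ for $j\ge2$. For $j\ge1$ define
$$\ell_j=s_j-s_{j-1},\qquad u_j=\frac{2^{j-1}}{\ell_j},\qquad \beta_j=\sum_{p\ge1}k_p\min\{u_p,u_j\},$$
$$N_j=\min\Big\{j,\ 1+\Big\lfloor\log_2\frac{\beta_1}{\beta_j}\Big\rfloor\Big\},\qquad w_j=\frac{N_ju_j}{4\beta_1}.\tag{4}$$

Time is divided into *epochs* $j=j_0+1,j_0+2,\dots$, the first of which starts at $t=1$. Epoch $j$ consists of at most $\chi j^2$ *blocks*, with $\chi$ specified below. The index $j_0$ is the least positive integer such that $m^2\chi j^3\le4^j$ for all $j\ge j_0$.

Blocks are numbered $q=1,2,\dots$ across epochs. Block $q$ has a deterministic *share* $\alpha_q>0$, and the shares within an epoch sum to at most one.

> **Algorithm 1** (learner $i$, block $q$ of epoch $j$)
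>
> 1. Obtain the query point $x_q$ from the update rule.
> 2. During the next $B_q=\lceil\alpha_q\ell_j\rceil$ iterations, average $\nabla l(x_q,\xi_{i,t})$ over the arriving records.
> 3. Add independent $\mathrm{Lap}(\nu_{i,q})$ noise to each coordinate, where $\nu_{i,q}=2c_l/(\epsilon_iw_jB_q)$. Call the result $y_{i,q}$.
> 4. During the next $m(m-1)$ iterations, exchange these vectors as in Lemma 1. Discard the records that arrive meanwhile.
> 5. Pass $g_q=\frac1m\sum_{i'=1}^m y_{i',q}$ to the update rule.

All learners run the same deterministic update rule, so they have the same query points. The parameter $\theta_{i,t}$ starts at $0$ and changes only when the rule sets it. We use three rules.

**Rule A** ($\mu>0$). Let $\chi=\lceil3L/\mu\rceil$. Epoch $j$ has $\chi N_j$ blocks, each with share $1/(\chi N_j)$. For a block $q$ of epoch $j$, put
$$b_q=3\cdot4^{j-1}\alpha_q,\qquad S_q=4^{j_0}+\sum_{p\le q}b_p,\qquad\lambda_q=\frac{b_q}{\mu S_q}.$$
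Start from $x_1=0$. After block $q$, compute $x_{q+1}=x_q-\lambda_qg_q$ and set the parameter to $x_{q+1}$.

**Rule B** ($\mu>0$). Proceed as in Rule A, but with $\lambda_q=1/(L\sqrt{N_j})$. After block $q$, set the parameter to $\sum_{p\le q}b_px_p/\sum_{p\le q}b_p$.

**Rule C** ($\mu\ge0$). Let
$$\Gamma=128n^{5/2}(D+1)(L+1),\qquad M=\lceil24n^2\ln\Gamma\rceil,\qquad\chi=6nM.$$
In epoch $j$, put $\delta=2^{-j}$, and start with the ellipsoid $E=\frac{D+1}{\delta}\mathbb B$ and the candidate $0$. Go through the levels $r=j,j-1,\dots,0$. Level $r$ has the threshold $\gamma_r=2^r\delta$ and consists of $(r+1)M$ steps. With $E=c+A\mathbb B$, one step is as follows.

1. Query the $2n$ points $c\pm\frac1{4n}A\mathbf e_p$, $p\in[n]$, each in a block of share $2^{-r/8}/(300nM)$. For each of these blocks form $\hat g_q=g_q+\delta x_q$.
2. If $\|A^T\hat g_q\|>\gamma_r$ for one of them, take the first such $q$. Replace $E$ by the ellipsoid that Lemma 4 below provides for $\hat g_q$. We call this step a *cut*.
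3. Otherwise keep $E$ and make $c$ the candidate. We call this step *quiet*.

At the end of the epoch, set the parameter to the candidate. The epoch has $nM(j+1)(j+2)\le\chi j^2$ blocks. Its shares sum to less than one, since $\sum_{r\ge0}(r+1)2^{-r/8}<146$.

**Remark 2.** The components are classical: the Laplace mechanism [15], disjoint batches of varying size [6], record-dependent budgets (see [14]), iterate averaging [16], and the shallow-cut ellipsoid method of Yudin and Nemirovskii (see [17]). What is specific to our problem is the schedule (4) and the allocation of precision among the levels of Rule C. Unlike [1], Algorithm 1 relays privatized gradients and does not track them. It evaluates at most one sample gradient per iteration, where [1] evaluates one for every record received so far.

## IV. Online Learning Accuracy Analysis

### A. Supporting lemmas

Let $T_j$ be the last iteration of epoch $j$, and put $T_{j_0}=0$.

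**Lemma 2.** *The schedule has the following properties.*

1. *$\ell_j\ge s_j/2\ge2\cdot4^{j-1}$, and $u_j$ is nonincreasing with limit $0$.*
2. *$\beta_1\le1+\mathcal I(k,\phi)$, and $N_j\ge1$ is nondecreasing with limit $\infty$.*
3. *$T_j\le2s_j$. Hence $\phi(t)\le2^{j+1}$ for $t\le T_j$.*

*Proof.* The bound $\phi(t)\le\sqrt t$ gives $s_j\ge4^j$. Concavity gives $\phi(2t)\le2\phi(t)$, so $s_j\ge2s_{j-1}$. The $u_j$ are successive chord slopes of $\phi$, and $u_j\le2^{-j}$. This proves 1).

Both $k'$ and $\phi'$ are nonincreasing, so Chebyshev's integral inequality gives
$$\int_{s_{j-1}}^{s_j}k'\phi'\ge\big(k(s_j)-k(s_{j-1})\big)u_j .$$
Summing over $j$ yields $\beta_1=\sum_jk_ju_j\le u_1+\mathcal I$. By dominated convergence, the positive sequence $\beta_j$ decreases to $0$. This proves 2).

Block $q$ of epoch $j$ lasts at most $\alpha_q\ell_j+m^2$ iterations. Hence $T_j\le s_j+m^2\chi j^3\le2s_j$, which proves 3). ∎

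Define
$$e_q=g_q-\nabla F(x_q),\qquad \sigma^2=\frac{128\,n\,c_l^2\beta_1^2}{m^2}\sum_{i=1}^m\frac1{\epsilon_i^{2}}.$$

**Lemma 3.** *Let block $q$ belong to epoch $j$. Conditionally on the earlier blocks, $e_q$ has mean zero and satisfies*
$$\mathbb E\|e_q\|^2\le v_q:=\frac{\kappa^2}{m\alpha_q\ell_j}+\frac{\sigma^2}{\alpha_q^2N_j^24^{j-1}},\qquad \mathbb E\|e_q\|^4\le\Big(\frac{3c_l+4\sigma}{2^{j}\alpha_q}\Big)^4.\tag{5}$$

*Proof.* The records of the block are independent of $x_q$. Thus $e_q$ is the sum of two independent centered terms: an average of $mB_q$ sampling errors, and an average of $m$ Laplace vectors. The first has second moment at most $\kappa^2/(mB_q)$, and the second has second moment $\sigma^2/(N_ju_jB_q)^2$. The first bound in (5) follows from $B_q\ge\alpha_q\ell_j$.

Each sampling error has norm at most $2c_l$. Expanding the fourth power bounds the fourth moment of their average by $3(2c_l)^4/(mB_q)^2$, and $mB_q\ge\alpha_q^24^j$. Each coordinate of the Laplace term has kurtosis at most $6$, so the fourth moment of its norm is at most $6$ times the square of its second moment. Minkowski's inequality gives the second bound. ∎

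**Lemma 4** (Shallow cut; cf. [17]). *Let $E=c+A\mathbb B$ with $A$ invertible, and let $\hat g\ne0$. The set*
$$\Big\{z\in E:\langle\hat g,z-c\rangle\le\tfrac1{2n}\|A^T\hat g\|\Big\}\tag{6}$$
*lies in an explicit ellipsoid of volume at most $e^{-1/(24n)}\operatorname{vol}(E)$.*

*Proof.* After an affine change of coordinates, (6) is $\{z\in\mathbb B:[z]_1\le\frac1{2n}\}$. With $\tau=\frac1{3n}$, this set lies in the ellipsoid
$$\|z\|^2+\tau\big([z]_1-\tfrac1{2n}\big)\big([z]_1+1\big)\le1 .$$
Completing the square shows that the squared volume ratio is at most $(1+\frac\tau{2n}+\frac{\tau^2}4)^n/(1+\tau)$. The logarithm of this number is at most $-\frac\tau2+\frac{3n\tau^2}4=-\frac1{12n}$. ∎

### B. Accuracy for strongly convex and general convex objectives

In the next three theorems, Assumptions 1–3 hold, $\mathcal I(k,\phi)<\infty$, and the budgets $\epsilon_i>0$ are arbitrary.

**Theorem 1.** *Let $\mu>0$. Under Rule A, for all $i\in[m]$ and $t\ge1$,*
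$$\mathbb E\|\theta_{i,t}-\theta^*\|^2\le\frac{24\kappa^2/m+48\chi\sigma^2}{\mu^2\phi(t)^2}+\frac{16^{j_0+2}\|\theta^*\|^2}{\phi(t)^4}.\tag{7}$$
*If $\phi(t)=\sqrt t$, then, uniformly over all instances,*
$$\mathbb E\|\theta_{i,t}-\theta^*\|^2\le(1+o(1))\,\frac{\kappa^2}{m\mu^2t}.\tag{8}$$

*Proof.* See Appendix A. ∎

**Remark 3.** The constant in (8) is sharp. Suppose $\kappa\le\min\{c_l,D\}$. Take $l(\theta,\xi)=\frac\mu2\|\theta\|^2-\xi[\theta]_1$, with all records drawn from one unknown distribution on $\{-\kappa,\kappa\}$. The minimax squared error for a Bernoulli parameter from $N$ samples is $1/(4(1+\sqrt N)^2)$ [18]. Hence every estimator that sees all $mt$ records has worst-case error at least $\kappa^2/(\mu^2(1+\sqrt{mt})^2)$.

Rule B matches centralized learning on each smooth instance. Let $F_t(\theta)=\frac1{mt}\sum_{i}\sum_{s\le t}l(\theta,\xi_{i,s})$ be the pooled empirical objective.

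**Theorem 2.** *Let $\mu>0$ and $\phi(t)=\sqrt t$. Suppose that every $\nabla l(\cdot,\xi)$ is $L$-Lipschitz. Suppose also that $H=\nabla^2F(\theta^*)$ exists and that, for some $L'$,*
$$\|\nabla F(\theta)-H(\theta-\theta^*)\|\le L'\|\theta-\theta^*\|^2\quad\text{for all }\theta.$$
*Under Rule B, $\mathbb E\|\theta_{i,t}-\theta^*+H^{-1}\nabla F_t(\theta^*)\|=o(t^{-1/2})$. Consequently,*
$$\sqrt t\,(\theta_{i,t}-\theta^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}),\qquad\Sigma=\frac1{m^2}\sum_{i'=1}^m\operatorname{Cov}\big(\nabla l(\theta^*,\xi_{i',1})\big).\tag{9}$$

*Proof.* See Appendix B. ∎

The limit in (9) is the classical one for the minimizer of $F_t$. It does not involve the graph, the budgets, or $k$.

**Theorem 3.** *Let $\mu\ge0$. Under Rule C, for all $i\in[m]$ and $t\ge1$,*
$$\mathbb E[F(\theta_{i,t})-F(\theta^*)]\le\frac{C(1+\|\theta^*\|^2)}{\phi(t)},\tag{10}$$
*where $C$ is bounded by a polynomial in $n,m,L,D,c_l$ and $\sigma$.*

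*Proof.* See Appendix C. ∎

Rule C needs no bound on $\|\theta^*\|$. Its constant $C$ is large, and we have not tried to optimize it.

## V. Local Differential-Privacy Analysis

We first show that Algorithm 1 meets the prescribed budgets.

**Theorem 4.** *Suppose that Assumption 3(iii) holds and $\mathcal I(k,\phi)<\infty$. Under each of the three rules, every learner $i$ is $(k,\epsilon_i)$-LDP over the infinite horizon.*

*Proof.* Fix two $k$-adjacent streams. Let $d_j$ be the number of records of epoch $j$ in which they differ, with $d_j=0$ for $j\le j_0$. By Lemma 2 and concavity,
$$\sum_{p\le j}d_p\le k(2s_j)\le2k(s_j)=2\sum_{p\le j}k_p .$$
For each $J$, the sequence $\min\{u_j,u_J\}$ is nonincreasing in $j$. Summation by parts therefore gives
$$\sum_{j\ge J}d_ju_j\le\sum_{j\geq1}d_j\min\{u_j,u_J\}\le2\beta_J .$$
For $p\ge0$, let $J_p$ be the first index $j$ with $N_j\ge p+1$. By (4), $\beta_{J_p}\le2^{-p}\beta_1$. Hence
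$$\sum_jd_jw_j=\frac1{4\beta_1}\sum_{p\ge0}\sum_{j\ge J_p}d_ju_j\le\frac12\sum_{p\ge0}2^{-p}=1.\tag{11}$$

Now condition on the randomness of the environment. The view is then a function of $(y_{i,q})_{q\ge1}$, and $x_q$ is a function of $y_{i,1},\dots,y_{i,q-1}$. These functions are the same for the two streams.

Given the earlier releases, each differing record used in block $q$ moves the mean of $y_{i,q}$ by at most $2c_l/B_q$ in the $\ell_1$ norm. If the block is in epoch $j$, that record changes the conditional log-density of $y_{i,q}$ by at most $2c_l/(B_q\nu_{i,q})=\epsilon_iw_j$.

By (11), the density ratio of any finite sequence of releases is at most $e^{\epsilon_i}$. The monotone class theorem extends the resulting inequality to all events of the infinite sequence. Averaging over the environment's randomness completes the proof. ∎

We next show that the condition $\mathcal I(k,\phi)<\infty$ is necessary. An argument about a single time cannot do this. For example, if $k(t)$ has order $\sqrt t/\ln t$, a mean can be released at any one time $t$ with noise $o(t^{-1/2})$, although (3) fails. We need a way to add up privacy losses across all time scales.

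Put $c_0=\min\{\kappa,c_l,D\}$. Let learner 1 receive $\xi_{1,t}=c_0(2\omega_t-1)$, where the $\omega_t$ are independent $\mathrm{Bernoulli}(a)$ bits and $a\in[\frac14,\frac34]$. Let all other records equal $0$. We use the two losses
$$l_{\rm I}(\theta,\xi)=\tfrac\mu2\|\theta\|^2-\xi[\theta]_1,\qquad l_{\rm II}(\theta,\xi)=\tfrac L2\max\{\|\theta\|-1,0\}^2-\xi[\theta]_1 .$$
For $\mu>0$, the first satisfies Assumptions 2 and 3 and the smoothness conditions of Theorem 2. The second satisfies Assumptions 2 and 3 with $\mu=0$, and has a minimizer of norm at most $1+c_0/L$.

Fix one of these losses, and any algorithm in which learner 1 is $(k,\epsilon)$-LDP with $\epsilon<\infty$. Let $P_T(\omega)$ be the law of $(\theta_{2,1},\dots,\theta_{2,T})$ given the bits. It depends only on $\omega_1,\dots,\omega_T$. Learner 2 is part of the environment of learner 1, so $P_T(\omega')\le e^\epsilon P_T(\omega)$ for $k$-adjacent $\omega,\omega'$.

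Call a family of measures $Q=(Q(\omega))_{\omega\in\{0,1\}^T}$ a *$\Lambda$-majorant* if $P_T(\omega)\le Q(\omega)\le\Lambda P_T(\omega)$ for all $\omega$. Its total influence is
$$\mathrm{Inf}_a(Q)=\sum_{s=1}^T\mathbb E_a\|Q(\omega^{s,1})-Q(\omega^{s,0})\|_{\rm TV},$$
where $\omega^{s,b}$ is $\omega$ with bit $s$ set to $b$.

**Lemma 5.** *There is $\Lambda\ge1$, depending only on $\epsilon$, with the following property. Let $\pi$ be a probability distribution on $[\frac14,\frac34]$, and let $\iota_T$ be the infimum of $\int\mathrm{Inf}_a(Q)\,\pi(da)$ over all $\Lambda$-majorants of $P_T$. If $\mathcal I(k,\phi)=\infty$, then*
$$\liminf_{T\to\infty}\iota_T/\phi(T)=0 .$$

*Proof.* See Appendix D. ∎

The proof takes the supremum of the output laws over all changes to a growing random set of records. Privacy bounds the mass of this supremum, while influence makes it grow. The logarithm of such a mass is known as maximal leakage [19].

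Accuracy, on the other hand, forces large influence. This gives the converse.

**Theorem 5.** *Suppose that $\mathcal I(k,\phi)=\infty$ and that learner 1 is $(k,\epsilon)$-LDP for some finite $\epsilon$.*

1. *For the loss $l_{\rm I}$ and Lebesgue-almost every $a\in[\frac14,\frac34]$, the sequence $\phi(t)\|\theta_{2,t}-\theta^*\|$ is not bounded in probability. In particular, $\limsup_t\phi(t)^2\,\mathbb E\|\theta_{2,t}-\theta^*\|^2=\infty$.*
2. *For the loss $l_{\rm II}$ and $\phi(t)=\sqrt t$, we have $\limsup_t\sqrt t\,\sup_a\mathbb E[F(\theta_{2,t})-F(\theta^*)]=\infty$.*

*Proof.* See Appendix E. ∎

The proof uses only the privacy of the sequence $(\theta_{2,t})_{t\geq1}$. It therefore also applies to a trusted curator who sees all the data and publishes only the model.

We can now state the main result.

**Theorem 6.** *Consider problem (1) under Assumptions 1–3, and let $k$ be a profile.*

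1. *Let $\mu>0$, and let $\phi$ be an accuracy profile. An algorithm that is $(k,\epsilon_i)$-LDP with finite budgets and satisfies $\mathbb E\|\theta_{i,t}-\theta^*\|^2=O(\phi(t)^{-2})$, for all learners and on every instance, exists if and only if $\mathcal I(k,\phi)<\infty$. In that case one exists for every choice of positive budgets.*
2. *If (3) holds, then for all positive budgets each of the following is attainable: the bound (8), the limit (9) under the conditions of Theorem 2, and the bound (10) with $\phi(t)=\sqrt t$ for general convex objectives. If (3) fails, none of them is attainable with finite budgets.*

*Proof.* Theorems 1–4 give attainability, and Theorem 5 gives impossibility. For (9), note that convergence in distribution implies boundedness in probability. ∎

## VI. Examples

Condition (3) holds for $k(t)=t^\gamma$ with $\gamma<1/2$, and for $k(t)$ of order $\sqrt t/(\ln t)^{1+b}$ with $b>0$. For these profiles, privacy has no first-order effect on accuracy.

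For larger profiles, Theorem 6 resolves the rate down to logarithmic and iterated logarithmic factors. In each row below, the stated mean-square error is attainable for every $b>0$ and is unattainable for $b=0$.

| Order of $k(t)$ | Order of the error $\phi(t)^{-2}$ | Order of $k'(t)\phi'(t)$ |
|---|---|---|
| $\sqrt t/\ln t$ | $t^{-1}(\ln\ln t)^{2+b}$ | $1/\big(t\ln t\,(\ln\ln t)^{1+b/2}\big)$ |
| $t^\gamma$, $\frac12\le\gamma<1$ | $t^{2\gamma-2}(\ln t)^{2+b}$ | $1/\big(t(\ln t)^{1+b/2}\big)$ |
| $t/(\ln t)^\gamma$, $\gamma>0$ | $(\ln t)^{-2\gamma}(\ln\ln t)^{2+b}$ | $1/\big(t\ln t\,(\ln\ln t)^{1+b/2}\big)$ |

To turn such an expression into a profile, replace it by its tangent line to the left of a large $t_0$, divide by the value at $1$, and use the identity on $[0,1]$. The last row shows that exact convergence remains possible when almost linearly many records are protected.

## VII. Conclusions

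We have characterized, for concave profiles, when strongly convex distributed online learning over a directed graph can combine a given rate with a finite pure LDP budget. Below the threshold (3), infinitely many records can be protected while every learner keeps the first-order accuracy of centralized nonprivate learning. The same threshold governs the rate $t^{-1/2}$ for general convex objectives. For slower rates in the general convex case, we have proved only that the integral condition is sufficient.

## Appendix

For a time $t$, we write $j$ for the index with $T_{j-1}\le t<T_j$, and $q$ for the number of blocks completed by time $t$.

### A. Proof of Theorem 1

If block $p$ is in epoch $j'$, then $S_p\ge4^{j'-1}$, and so $\lambda_p\le3/(\mu\chi)\le1/L$. For such a stepsize, the map $x\mapsto x-\lambda_p\nabla F(x)$ is $(1-\mu\lambda_p)$-Lipschitz and fixes $\theta^*$. With $a_p=\mathbb E\|x_p-\theta^*\|^2$, Lemma 3 gives
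$$a_{p+1}\le(1-\mu\lambda_p)^2a_p+\lambda_p^2v_p.\tag{12}$$
Since $1-\mu\lambda_p=S_{p-1}/S_p$, multiplying by $S_p^2$ and summing yields
$$S_q^2a_{q+1}\le16^{j_0}\|\theta^*\|^2+\frac1{\mu^2}\sum_{p\le q}b_p\,(b_pv_p).\tag{13}$$
By (5), a block $p$ of epoch $j'$ satisfies
$$b_pv_p=\frac{3\cdot4^{j'-1}}{\ell_{j'}}\cdot\frac{\kappa^2}m+\frac{3\chi\sigma^2}{N_{j'}}\le\frac{3\kappa^2}{2m}+3\chi\sigma^2.\tag{14}$$
Moreover, $\theta_{i,t}=x_{q+1}$, and $S_q\ge4^{j-1}\ge\phi(t)^2/16$ by Lemma 2. Substituting these facts into (13) proves (7).

Now let $\phi(t)=\sqrt t$, so that $\ell_{j'}=3\cdot4^{j'-1}$. The equality in (14) shows that $b_pv_p\to\kappa^2/m$. Since $\|\theta^*\|\le D/\mu$, (13) gives
$$S_qa_{q+1}\le(1+o(1))\frac{\kappa^2}{m\mu^2}$$
uniformly over instances. Block $p$ lasts between $b_p$ and $b_p+m^2$ iterations, so
$$S_q-S_0\le t\le S_{q+1}+m^2(q+1).$$
Here $q+1\le\chi j^2$ and $S_{q+1}/S_q\le1+3/(\chi N_j)$. Therefore
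$$S_q/t\to1,\tag{15}$$
and (8) follows. ∎

### B. Proof of Theorem 2

Rule B has the same blocks as Rule A and has $\lambda_p\le1/L$. Thus (12), (14) and (15) still hold. In epoch $j'$ we have $v_p=O(N_{j'}4^{-j'})$.

Iterating (12) within this epoch adds at most $\lambda_pv_p/\mu=O(N_{j'}^{1/2}4^{-j'})$. Over the whole epoch, the initial error is multiplied by at most $\exp(-2\mu\lambda_p\chi N_{j'})\le e^{-6}$. Since $4e^{-6}<1$ and $N_{j'}$ is nondecreasing, induction gives
$$a_p=O(N_{j'}^{1/2}4^{-j'})\tag{16}$$
for all iterates of epoch $j'$, including the one produced by its last block.

Write $\nabla F(x_p)=H(x_p-\theta^*)+\rho_p$. The update gives
$$H\sum_{p\le q}b_p(x_p-\theta^*)=\sum_{p\le q}\frac{b_p}{\lambda_p}(x_p-x_{p+1})-\sum_{p\le q}b_p\rho_p-\sum_{p\le q}b_pe_p.\tag{17}$$
We estimate the three sums on the right, using $2^j=O(\sqrt t)$.

1) Within epoch $j'$, the factor $b_p/\lambda_p=O(4^{j'}N_{j'}^{-1/2})$ is constant, so the first sum telescopes there. By (16), its expected norm is $O\big(\sum_{j'\le j}2^{j'}N_{j'}^{-1/4}\big)=o(\sqrt t)$.

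2) By (16) and the bound on $\rho_p$, the second sum has expected norm $O\big(\sum_{j'\le j}N_{j'}^{1/2}\big)=o(\sqrt t)$.

3) Let $\psi_s=\frac1m\sum_i\nabla l(\theta^*,\xi_{i,s})$. These vectors are i.i.d., with mean zero and covariance $\Sigma$. Let $e_p'$ be $e_p$ minus the average of $\psi_s$ over the $B_p$ times used in block $p$. The $e_p'$ are martingale differences. For a block of epoch $j'$, the Lipschitz condition on $\nabla l$ gives
$$b_p\,\mathbb E\|e_p'\|^2\le L^2a_p+3\chi\sigma^2/N_{j'}\to0 .$$
Hence $\mathbb E\|\sum_{p\le q}b_pe'_p\|^2=o(t)$.

The rest of the third sum equals $\sum_{s\le t}c_s\psi_s$, with deterministic weights $c_s\in[0,1]$ that sum to $S_q-S_0$. By (15), $\sum_{s\le t}(1-c_s)^2\le t-S_q+S_0=o(t)$. So the third sum differs from $\sum_{s\le t}\psi_s=t\nabla F_t(\theta^*)$ by $o(\sqrt t)$ in expected norm.

Divide (17) by $S_q-S_0\sim t$ and use $H\succeq\mu I$. This proves the expansion, and the central limit theorem gives (9). ∎

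### C. Proof of Theorem 3

We first analyze a single epoch $j$, with $\delta=2^{-j}$. Let $G(z)=F(z)+\frac\delta2\|z\|^2$, let $G^*$ be its minimum, and put $\mathcal S(\gamma)=\{z:G(z)\le G^*+\gamma\}$. Shrinking a sublevel set toward the minimizer and using convexity gives
$$\operatorname{vol}\mathcal S(b\gamma)\ge b^n\operatorname{vol}\mathcal S(\gamma)\qquad(0<b\le1).\tag{18}$$
For a block $p$ we have $\hat g_p=\nabla G(x_p)+e_p$. Put $\eta_p=\|e_p\|^2/(2\delta)$. Since $G$ is $\delta$-strongly convex, Young's inequality gives
$$G(z)\ge G(x_p)+\langle\hat g_p,z-x_p\rangle-\eta_p\quad\text{for all }z.\tag{19}$$
Call a block of level $r$ *bad* if $\eta_p>\gamma_r/(8n)$. Let $W$ be the sum of $\eta_p$ over the bad blocks of the epoch.

*1) Cuts.* Consider a cut at level $r$ that uses block $p$. We have $|\langle\hat g_p,x_p-c\rangle|\le\|A^T\hat g_p\|/(4n)$, so $x_p$ belongs to the set (6) and is retained. By (19), every $z\in E$ outside (6) satisfies
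$$G(z)>G(x_p)+\frac{\gamma_r}{4n}-\eta_p.\tag{20}$$
If such a $z$ minimizes $G$ over $E$, then (20) forces the block to be bad, and the minimum rises by at most $\eta_p$.

The minimizer of $G$ has norm at most $D/\delta$, and $\mathcal S(1/(8n))$ lies within distance $(4n\delta)^{-1/2}\le1/\delta$ of it. So the initial ball contains $\mathcal S(\gamma_j/(8n))$. Two facts follow.

- At all times, $\min_EG-G^*$ is at most the sum of $\eta_p$ over the bad blocks of earlier steps.
- As long as no block has been bad, $E\supseteq\mathcal S(\gamma_r/(8n))$, where $r$ is the current level.

*2) Quiet steps.* In a quiet step at level $r$, each query satisfies $|\langle\hat g_p,z-x_p\rangle|\le\frac54\gamma_r$ for all $z\in E$. By (19), $G(x_p)\le\min_EG+\frac54\gamma_r+\eta_p$. Either $\eta_p\le\gamma_r/8$ or $\eta_p$ is a further term of $W$. The center $c$ is the average of the query points, so
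$$G(c)\le G^*+2\gamma_r+W.\tag{21}$$
If no block has been bad so far, all $2n$ query points lie in $\mathcal S(2\gamma_r)$. Their convex hull contains $c+(4n^{3/2})^{-1}A\mathbb B$. In that case,
$$\operatorname{vol}E\le(4n^{3/2})^n\operatorname{vol}\mathcal S(2\gamma_r).\tag{22}$$

*3) Every level completed before the first bad block contains a quiet step.* We use downward induction on $r$, and first show that at the start of the level
$$\operatorname{vol}E<\Gamma^{(r+1)n}\operatorname{vol}\mathcal S(\gamma_r/(8n)).\tag{23}$$
For $r=j$, the gradient of $G$ is $(L+1)$-Lipschitz, so $\mathcal S(1/(8n))$ contains a ball of radius $(4n(L+1))^{-1/2}$. The ratio of the initial radius to this one is $2^{j+1}(D+1)\sqrt{n(L+1)}<\Gamma^{j+1}$.

For $r<j$, level $r+1$ contained a quiet step, and the volume of $E$ never increases. By (22) and (18),
$$\operatorname{vol}E\le(4n^{3/2})^n\operatorname{vol}\mathcal S(4\gamma_r)\le(128n^{5/2})^n\operatorname{vol}\mathcal S(\gamma_r/(8n)).$$
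This proves (23).

If all $(r+1)M$ steps of the level were cuts, Lemma 4 would divide the volume by at least $\Gamma^{(r+1)n}$. By (23), this contradicts $E\supseteq\mathcal S(\gamma_r/(8n))$.

*4) The final candidate $\hat\theta$.* There are three cases.

- If no block is bad, the last quiet step is at level $0$, and (21) gives $G(\hat\theta)\le G^*+2\delta$.
- If the first bad block is at level $r<j$, then $\gamma_r<8nW$, and the last quiet step is at a level of at most $r+1$. So (21) gives $G(\hat\theta)\le G^*+33nW$.
- If the first bad block is at level $j$, then $1<8nW$. If there is a quiet step, the preceding bound holds again. Otherwise $\hat\theta=0$, and $F(0)-F(\theta^*)\le D\|\theta^*\|\le8nD\|\theta^*\|W$.

Since $F\le G$ and $G^*\le F(\theta^*)+\frac\delta2\|\theta^*\|^2$, in all cases
$$F(\hat\theta)-F(\theta^*)\le\delta\big(2+\tfrac12\|\theta^*\|^2\big)+n\big(33+8D\|\theta^*\|\big)W.\tag{24}$$

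*5) Expectation.* A block of level $r$ contributes at most $8n\eta_p^2/\gamma_r=2n\|e_p\|^4/(2^r\delta^3)$ to $W$. The level has $2nM(r+1)$ blocks. By (5),
$$\mathbb EW\le4n^2M\big(300nM(3c_l+4\sigma)\big)^4\,\delta\sum_{r\ge0}(r+1)2^{-r/2}.$$
The series converges. Hence (24) has expectation at most $C'(1+\|\theta^*\|^2)2^{-j}$, with $C'$ polynomially bounded as in the statement.

Finally, let $T_{j-1}\le t<T_j$. If $j\ge j_0+2$, then $\theta_{i,t}$ is the output of epoch $j-1$, and $2^{-(j-1)}\le4/\phi(t)$. If $j=j_0+1$, then $\theta_{i,t}=0$, and the gap is at most $D\|\theta^*\|\le2^{j_0+2}D\|\theta^*\|/\phi(t)$. Since $2^{j_0}$ is polynomially bounded in $m$ and $\chi$, (10) follows. ∎

### D. Proof of Lemma 5

Fix a horizon $\bar T$, and write $\Delta k(s)=k(s)-k(s-1)$, and likewise $\Delta\phi(s)$. Put $h_T=\Delta k(T)-\Delta k(T+1)$ for $T<\bar T$, and $h_{\bar T}=\Delta k(\bar T)$. By concavity, $h_T\ge0$. Also $\sum_{T=s}^{\bar T}h_T=\Delta k(s)$, so the $h_T$ sum to one.

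*1) A growing random set.* Split the auxiliary time interval $[0,1]$ into consecutive phases of lengths $h_1,\dots,h_{\bar T}$. Start from $\mathcal A_0=\emptyset$. During phase $T$, add each $s\in[T]$ to the set at the rings of its own rate-one Poisson clock. The clocks are independent of each other and of the data. Let $\mathcal A_y$ be the set at auxiliary time $y$. The events $\{s\in\mathcal A_1\}$ are independent, with probabilities at most $\Delta k(s)$.

For $\mathcal A\subseteq[\bar T]$, let $d(\mathcal A)$ be the least integer $d\ge0$ such that $|\mathcal A\cap[t]|\le d\lfloor k(t)\rfloor$ for all $t\ge1$. Deal the elements of $\mathcal A$, in increasing order, cyclically into $d(\mathcal A)$ groups. Each group has at most $k(t)$ elements in $[t]$. Changing one group at a time gives
$$P_T(\omega')\le e^{\epsilon d(\mathcal A)}P_T(\omega)\quad\text{if }\omega'=\omega\text{ outside }\mathcal A.\tag{25}$$

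For an integer $p\ge1$, let $X_p$ count the $s\in\mathcal A_1$ with $\lfloor k(s)\rfloor\le p$. It is a sum of independent Bernoulli variables, with mean at most $p+1\le2p$. If $d(\mathcal A_1)>d$, then $X_p>dp$ for some $p$. With $z=\epsilon+1$, Chernoff's bound gives
$$\mathbb P[d(\mathcal A_1)>d]\le\sum_{p\ge1}e^{-p(zd-2e^z)}\le2e^{2e^z-zd}\quad\text{whenever }zd\ge2e^z+1 .$$
Therefore $\mathbb E\,e^{\epsilon d(\mathcal A_1)}\le\Lambda$ for a finite $\Lambda$ that depends only on $\epsilon$.

*2) A potential.* For $\mathcal A\subseteq[T]$, define
$$Q_{T,\mathcal A}(\omega)=\bigvee_{\omega'=\omega\text{ outside }\mathcal A}P_T(\omega'),\qquad Z(T,\mathcal A)=\int\mathbb E_a\|Q_{T,\mathcal A}(\omega)\|_{\rm TV}\,\pi(da).$$
By (25),
$$P_T(\omega)\le Q_{T,\mathcal A}(\omega)\le e^{\epsilon d(\mathcal A)}P_T(\omega).\tag{26}$$
In particular, $Z(1,\emptyset)=1$ and $\mathbb EZ(\bar T,\mathcal A_1)\le\Lambda$.

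The marginal of $Q_{T+1,\mathcal A}(\omega)$ on the first $T$ outputs dominates every $P_T(\omega')$ in the supremum. It therefore dominates $Q_{T,\mathcal A}(\omega)$, and
$$Z(T+1,\mathcal A)\ge Z(T,\mathcal A).\tag{27}$$

*3) Growth of the potential.* For $s\in[T]$,
$$Q_{T,\mathcal A\cup\{s\}}(\omega)=Q_{T,\mathcal A}(\omega^{s,0})\vee Q_{T,\mathcal A}(\omega^{s,1}).$$
For real $z_0,z_1$ and $a\in[\frac14,\frac34]$, we have
$$\max\{z_0,z_1\}-(1-a)z_0-az_1\ge\tfrac14|z_1-z_0|.$$
Apply this to the densities of the two measures, integrate, and sum over $s$. The result is
$$\sum_{s=1}^T\big[Z(T,\mathcal A\cup\{s\})-Z(T,\mathcal A)\big]\ge\frac14\int\mathrm{Inf}_a(Q_{T,\mathcal A})\,\pi(da).\tag{28}$$
During phase $T$, the left side of (28) is the generator of the finite Markov chain $\mathcal A_y$ applied to $Z(T,\cdot)$.

By (26) and $d(\mathcal A_y)\le d(\mathcal A_1)$, the average of $Q_{T,\mathcal A_y}$ over the clocks is a $\Lambda$-majorant. Since $\mathrm{Inf}_a$ is convex, (28) yields
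$$\frac{d}{dy}\,\mathbb EZ(T,\mathcal A_y)\ge\frac{\iota_T}4 .$$
Integrating over each phase, and using (27) between phases, we obtain
$$\sum_{T=1}^{\bar T}h_T\,\iota_T\le4(\Lambda-1).\tag{29}$$

*4) Conclusion.* Suppose $\liminf_T\iota_T/\phi(T)>0$. Then $\iota_T\ge c\,\phi(T)-c'$ for all $T$, with constants $c,c'>0$. Summation by parts and concavity give
$$\sum_{T=1}^{\bar T}h_T\phi(T)=\sum_{s=1}^{\bar T}\Delta k(s)\Delta\phi(s)\ge\int_1^{\bar T+1}k'\phi' .$$
By (29), the last integral is at most $(4\Lambda+c')/c$ for every $\bar T$. This contradicts $\mathcal I(k,\phi)=\infty$. ∎

### E. Proof of Theorem 5

Take $\Lambda$ from Lemma 5.

*Part 1.* Here $\theta^*=\frac{c_0(2a-1)}{m\mu}\mathbf e_1$. Put $Y_t=\frac12+\frac{m\mu}{2c_0}[\theta_{2,t}]_1$, so that $|Y_t-a|\le\frac{m\mu}{2c_0}\|\theta_{2,t}-\theta^*\|$. Let $\varrho=1/(2+2\Lambda)$. For integers $K\ge1$, define the measurable sets
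$$U_K=\Big\{a\in[\tfrac14,\tfrac34]:\ \mathbb P_a\big[|Y_t-a|>K/\phi(t)\big]\le\varrho\ \text{ for all }t\Big\}.$$
Every $a$ for which the sequence is bounded in probability belongs to some $U_K$. It thus suffices to show that each $U_K$ is a null set. Suppose that $U_K$ has measure $\rho>0$.

Fix $T$. Choose a maximal set $a_1<\dots<a_N$ in $U_K$ with gaps of at least $3K/\phi(T)$. By maximality, $N\ge\rho\,\phi(T)/(6K)$. The events $\mathcal O_p=\{|Y_T-a_p|\le K/\phi(T)\}$ are disjoint. Hence every $\Lambda$-majorant $Q$ satisfies, for $p<N$,
$$\mathbb E_{a_p}[Q(\omega)(\mathcal O_p)]-\mathbb E_{a_{p+1}}[Q(\omega)(\mathcal O_p)]\ge1-\varrho-\Lambda\varrho=\tfrac12 .$$
The Margulis–Russo formula (see [20]) states that, for every real function $f$ on $\{0,1\}^T$,
$$\frac d{da}\mathbb E_af=\sum_{s=1}^T\mathbb E_a[f(\omega^{s,1})-f(\omega^{s,0})].$$
Applying it to $f(\omega)=Q(\omega)(\mathcal O_p)$ gives $\int_{a_p}^{a_{p+1}}\mathrm{Inf}_a(Q)\,da\ge\frac12$. For $\pi$ uniform on $[\frac14,\frac34]$, it follows that
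$$\iota_T\ge N-1\ge\frac{\rho\,\phi(T)}{6K}-1 .$$
This contradicts Lemma 5.

*Part 2.* Suppose that the expected gap is at most $C/\sqrt T$, for all $a$ and all large $T$. Let $\varrho=1/(6\Lambda)$, $K=Cm/(2c_0\varrho)$, and $a_\pm=\frac12\pm K/\sqrt T$. For large $T$, both $a_\pm$ lie in $[\frac14,\frac34]$.

Under $a_\pm$, the linear part of $F$ is $\mp b[\theta]_1$, where $b=2c_0K/(m\sqrt T)$. So $F(\theta^*)\le-b$, while $F(\theta)\ge0$ whenever $\pm[\theta]_1\le0$. For the event $\mathcal O=\{[\theta_{2,T}]_1>0\}$, Markov's inequality gives
$$\mathbb P_{a_+}[\mathcal O^c]\le\varrho,\qquad\mathbb P_{a_-}[\mathcal O]\le\varrho .$$

Let $Q$ be a $\Lambda$-majorant. Put $f(\omega)=Q(\omega)(\mathcal O)$, and let $\bar f(p)$ be the average of $f$ over the strings with $p$ ones. By Chebyshev's inequality, under either of $a_\pm$ the number of ones lies in the window $|p-T/2|\le(K+1)\sqrt T$ with probability at least $3/4$. Given the number of ones, the string is uniformly distributed. Hence the window contains integers $p_+$ and $p_-$ with
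$$\bar f(p_+)\ge1-2\varrho\ge\tfrac23,\qquad\bar f(p_-)\le2\Lambda\varrho=\tfrac13 .$$

There are $T\binom{T-1}p$ edges of the cube between strings with $p$ ones and strings with $p+1$ ones. The average increment of $f$ along them is $\bar f(p+1)-\bar f(p)$. Therefore
$$\mathrm{Inf}_{1/2}(Q)\ge T\sum_{p=0}^{T-1}2^{-(T-1)}\binom{T-1}{p}\,|\bar f(p+1)-\bar f(p)| .$$
By Stirling's formula, for large $T$ the binomial weights in the window are at least $c/\sqrt T$, where $c>0$ depends only on $K$. Summing between $p_-$ and $p_+$ gives $\mathrm{Inf}_{1/2}(Q)\ge c\sqrt T/3$. This contradicts Lemma 5 with $\pi$ the point mass at $\frac12$. ∎

## References

[1] Z. Chen and Y. Wang, "Locally differentially private gradient tracking for distributed online learning over directed graphs," arXiv:2310.16105. Rates are quoted from the October 2023 version.

[2] Z. Chen and Y. Wang, "Locally differentially private distributed online learning with guaranteed optimality," *IEEE Trans. Autom. Control*, pp. 2521–2536, 2025.

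[3] Z. Chen and Y. Wang, "Local differential privacy for decentralized online stochastic optimization with guaranteed optimality and convergence speed," *IEEE Trans. Autom. Control*, pp. 4238–4253, 2025.

[4] J. Chen, J. Wang, and J.-F. Zhang, "Differentially private gradient-tracking-based distributed stochastic optimization over directed graphs," arXiv:2501.06793, 2025.

[5] Z. Zhang, C. Kui, Q. Ma, and D. Wu, "Local differential privacy via dynamic quantization in distributed online stochastic optimization," arXiv:2605.29845, 2026.

[6] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," in *Proc. STOC*, 2020.

[7] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779, 2021.

[8] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690, 2024.

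[9] Y. Han, Z. Liang, Z. Liang, Y. Wang, Y. Yao, and J. Zhang, "On private online convex optimization: Optimal algorithms in $\ell_p$-geometry and high dimensional contextual bandits," arXiv:2206.08111, 2022.

[10] A. Smith, "Privacy-preserving statistical estimation with optimal convergence rates," in *Proc. STOC*, 2011.

[11] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[12] G. Kellaris, S. Papadopoulos, X. Xiao, and D. Papadias, "Differentially private event sequences over infinite streams," *Proc. VLDB Endow.*, vol. 7, 2014.

[13] A. J. George, L. Ramesh, A. V. Singh, and H. Tyagi, "Continual mean estimation under user-level privacy," arXiv:2212.09980, 2022.

[14] S. Chaudhuri, K. Miagkov, and T. A. Courtade, "Mean estimation under heterogeneous privacy demands," arXiv:2310.13137, 2023.

[15] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

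[16] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, 1950.

[19] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[21] "Continual counting on unbounded streams with user-level differential privacy," arXiv:2612.25604, 2026.
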